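\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\matA}{\mathrm{A}}
\newcommand{\matB}{\mathrm{B}}
\newcommand{\matX}{\mathrm{X}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Pass Lower Bounds for Regression of Arbitrary Accuracy,\\
With Application to $\ell_1$, $\ell_\infty$ and Linear Programming}
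\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Least squares in $d$ variables can be solved to any accuracy from $O(d^2)$ numbers computed in one pass over the data. We show that $\ell_1$-regression and linear programming allow nothing similar, even with many passes. With $s\ge d\ln(1/\eps)$ bits of memory and $\eps\le c/(d^2s)$, every randomized $(1+\eps)$-approximation algorithm for $\ell_1$-regression makes
\[
\Omega\left(\Big(\frac{d}{\ln s}\Big)^{1/3}\cdot\frac{\ln(1/\eps)}{\ln s}\right)
\]
passes. The memory threshold is nearly sharp: with $\poly(d)\,\eps^{-1}\ln(1/\eps)$ words, $O(\ln(1/\eps))$ passes suffice. We also determine the pass complexity of three related tasks, once $s$ exceeds a fixed polynomial:
(i)~$\Theta(d\ln n/\ln s)$ for exact linear programming with $n\ge s^8$ constraints, so Clarkson's algorithm is optimal in every dimension;
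(ii)~$(d/\alpha^2)^{1/3}$, up to logarithms, for $\alpha$-approximate $\ell_\infty$-regression;
(iii)~$\Theta(\gamma^{-2/3})$ for separating $\poly(s)$ high-dimensional points that have margin $\gamma$.
\end{abstract}

\section{Introduction}

In a tall regression problem, the data $\matX=[\matA,-\bb]\in\R^{n\times(d+1)}$ do not fit in memory. An algorithm scans the rows, keeps a summary, and must find $\tilde\xx$ with
\[
\norm{\matA\tilde\xx-\bb}\le(1+\eps)\min_{\xx}\norm{\matA\xx-\bb}.
\]
Magdon-Ismail and Gittens~\cite{MG19} point out that, for the $\ell_2$-norm, the size of the summary need not depend on $\eps$. The square matrix $(\matX\transp\matX)^{1/2}$ preserves every $\ell_2$-norm in the range of $\matX$, and they show how to approximate it quickly. Their summaries for $\ell_1$-regression still grow like $1/\eps^2$. For $\ell_1$-regression and its close relative, linear programming, each known method pays in either memory or passes:
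\begin{itemize}\itemsep0pt
\item \emph{Subspace Embeddings.} One pass and $\tilde O(d^2/\eps^2)$ words suffice for $\ell_1$-regression~\cite{CP15,WWXZ26}. An $\ell_1$-embedding cannot avoid the factor $1/\eps^2$, up to logarithms~\cite{LWW21,Li26}.
\item \emph{Cutting Planes and Interior Points.} Here the memory is $\poly(d)$ words. Cutting planes make $O(d\ln(d/\eps))$ passes~\cite{V96}. An interior point method solves linear programs in $\tilde O(\sqrt d\,\ln(1/\eps))$ passes~\cite{LS14,LSZZZ23}.
\item \emph{Reweighting.} Clarkson's algorithm solves linear programs exactly in $O(d\ln n/\ln s)$ passes with memory $s$~\cite{C95,AKZ19}.
\end{itemize}
Lower bounds for embeddings do not settle the cost of regression. An embedding must preserve the objective everywhere, while a regression algorithm can use each pass to concentrate on the part of the space that still matters. Memory $\poly(d,\ln(n/\eps))$ and polylogarithmically many passes would recover most of the benefit that $\ell_2$ enjoys.

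We prove that this is impossible. The number of passes must be polynomial in $d$, and this polynomial \emph{multiplies} $\ln(1/\eps)$. The bounds are unconditional, and they allow an algorithm to store arbitrary bits and use unlimited time.

The proof embeds a pointer-chasing problem, over an alphabet much larger than the memory, into linear inequalities in few variables. It rests on three observations. First, the squared distance $\norm{\xx-\cc}_2^2$ is an affine function of $(\xx,\norm{\xx}_2^2)$, so the statement that a map between point sets is Lipschitz can be written as a list of linear inequalities. Second, $N$ points in dimension $O(R^2\ln N)$ can have all distances equal up to a factor $1+1/R$. Then \emph{every} map on these points is nearly non-expanding, and $R$ such maps can be composed with only a constant loss. This takes $O(R^3\ln N)$ variables and explains the exponent $1/3$. Third, the chain of maps can be closed into a contracting cycle. Each lap around the cycle reveals one more digit of its fixed point and reuses the same variables. This gives the factor $\ln(1/\eps)$.

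\subsection{Notation}

Uppercase roman letters are matrices and lowercase bold letters are vectors. The $i$th row of $\matX$ is $\matX_{(i)}$, and $\opt$ is the optimal value of the problem at hand. We write $c$ for a sufficiently small and $C$ for a sufficiently large positive absolute constant; their values may change between statements.

A \emph{$p$-pass, $s$-bit algorithm} reads the rows $p$ times in a fixed, worst-case order. It keeps $s$ bits between rows, and its output is determined by its final state. It may use random bits for free, and must succeed with probability at least $2/3$ on every input. Our lower bounds for regression hold both for finding a solution and for estimating $\opt$. For upper bounds, we call $s$ \emph{ample} if $(dL\ln n)^C\le s\le n$, where $L$ is the bit length of an input entry.

\section{Our Results}

We state the main tool first, and then its consequences.

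\subsection{Embedding Pointer Chasing into Linear Inequalities}

Let $N$ be even. Given functions $f_1,\ldots,f_k:\Z_N\to\Z_N$, define pointers by $u_0=0$ and $u_t=f_t(u_{t-1})$. Alice holds the $f_t$ with $t$ odd and Bob holds the rest. They want the parity of $u_k$.

\begin{definition}[$\lambda$-Code]
Let $\lambda\ge1$ be rational. Vectors $\vv_\sigma\in\Z^m$, $\sigma\in\Z_N$, are a $\lambda$-code if, for some rational $\omega>0$,
\[
\omega\le\norm{\vv_\sigma-\vv_{\sigma'}}_2^2\le\lambda\omega\qquad\text{for all }\sigma\ne\sigma'.
\]
\end{definition}

\begin{theorem}[Cyclic Embedding]\label{thm:embed}
Fix a $\lambda$-code in $\Z^m$, an even $R\ge2$ and an integer $r\ge1$. Let $k=rR$ and
\[
\rho=\frac{1}{64R\lambda^R},\qquad W=4\lambda^2,\qquad \Gamma=\frac{\rho^{2(r-1)}}{32\lambda^R}.
\]
From $f_1,\ldots,f_k$ one can form a fixed number $n_0\le 2RN^r$ of affine functions $g_j$ of $(R+1)(m+1)$ variables, each depending on the input of only one player, such that:
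\begin{enumerate}[label=(\roman*)]\itemsep0pt
\item If $u_k$ is even, some point satisfies $-W\le g_j\le0$ for all $j$.
\item If $u_k$ is odd, every point satisfies $\sum_j\max(g_j,0)\ge\Gamma$.
\end{enumerate}
\end{theorem}

\paragraph{Comments.}
The number of variables does not depend on the number of laps $r$. We use two codes. Random sign vectors give $\lambda=1+2/R$ with $m=O(R^2\ln N)$, which keeps the gap $\Gamma$ large. The integers $0,\ldots,N-1$ give $\lambda=N^2$ with $m=1$, which keeps the number of variables small.

\subsection{$\ell_1$-Applications}

\subsubsection{$\ell_1$-Regression of Arbitrary Accuracy}

\begin{theorem}[Lower Bound for $\ell_1$-Regression]\label{thm:l1}
Let $d\ge6$, $s\ge d\ln(1/\eps)$ and $\eps\le c/(d^2s)$. A $p$-pass, $s$-bit algorithm for $(1+\eps)$-approximate $\ell_1$-regression in $d$ variables has
\[
p\ \ge\ c\,\Big(\frac{d}{\ln s}\Big)^{1/3}\cdot\frac{\ln(1/\eps)}{\ln s}.
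\]
This holds already for inputs with at most $1/\eps$ rows.
\end{theorem}

\paragraph{Comments.}
Inverse-polynomial accuracy is already hard. For every constant $a\ge2$, memory $d^{a}$ and accuracy $d^{-a-3}$ require $\Omega((d/\ln d)^{1/3})$ passes. Cutting planes show that the dependence on $\eps$ is optimal up to logarithms of $s$. We do \emph{not} determine the optimal exponent of $d$ in this theorem. The same instances are hard for approximate linear feasibility, where the best upper bound we know has exponent $1/2$~\cite{LSZZZ23}.

Theorem~\ref{thm:l1} applies until the memory is about $1/\eps$, whereas embeddings need about $1/\eps^2$. The next theorem shows that $1/\eps$ is the true threshold.

\begin{theorem}[$\ell_1$-Regression Above the Threshold]\label{thm:l1-upper}
For $0<\eps\le\frac12$, a $(1+\eps)$-approximate solution to $\ell_1$-regression can be found in $O(\ln(1/\eps))$ passes while storing $\poly(d)\cdot\eps^{-1}\ln(1/\eps)$ real numbers.
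\end{theorem}

\subsubsection{Distributed and Quantile Regression}

All our lower bounds are proved by communication arguments. They therefore hold in the distributed model, where the rows are split between two machines, each machine sends $s$ bits in each of $p$ rounds, and the messages determine the output.

The quantile loss $\phi_\tau(t)=\max(\tau t,(\tau-1)t)$ satisfies $\phi_\tau(t)+\phi_\tau(-t)=|t|$. Listing each row together with its negative extends the pass bound of Theorem~\ref{thm:l1} to quantile regression, for every $\tau\in(0,1)$.

\subsection{Linear Programming and $\ell_\infty$-Applications}

\subsubsection{Exact Linear Programming}

\begin{theorem}[Pass Complexity of Linear Programming]\label{thm:lp}
Let $d\ge6$, $s\ge d\ln n$ and $n\ge s^8$. A $p$-pass, $s$-bit algorithm that decides whether $n$ linear inequalities in $d$ variables are feasible has
\[
p\ \ge\ \frac{d\ln n}{160\ln s}.
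\]
This holds for rational entries of $O(d\ln n)$ bits, and also for exact $\ell_1$- and $\ell_\infty$-regression. For ample $s$, feasibility can be decided in $O(d\ln n/\ln s)$ passes.
\end{theorem}

\paragraph{Comments.}
The upper bound is known, and extends to optimization~\cite{C95,AKZ19}. Assadi, Karpov and Zhang~\cite{AKZ19} proved a lower bound of order $\ln n/\ln s$ in the plane, which covers $2\le d<6$. The new part is the factor $d$. Even with memory $n^{1/8}$, a linear program needs $\Omega(d)$ passes.

\subsubsection{$\ell_\infty$-Regression}

\begin{theorem}[Passes Versus Approximation for $\ell_\infty$]\label{thm:linf}
Let $\alpha\ge2$ and $s\ge d$.
\begin{enumerate}[label=(\roman*)]\itemsep0pt
\item A $p$-pass, $s$-bit algorithm for $\alpha$-approximate $\ell_\infty$-regression has $p\ge c\,(d/(\alpha^2\ln s))^{1/3}$. This holds for entries in $\{0,\pm1\}$ and $n\le s^{14}$.
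\item For ample $s$, $O\big((1+(d/\alpha^2)^{1/3})\ln n/\ln s\big)$ passes suffice.
\end{enumerate}
\end{theorem}

\paragraph{Comments.}
With memory $\poly(d)$, the best approximation factor in $p$ passes is thus $1+\sqrt d/p^{3/2}$, up to logarithms. The case of one pass is due to Woodruff and Yasuda~\cite{WY22}. For constant $\alpha$, the exponent in (ii) is known from iterative methods~\cite{JLS22}. Part (i) shows that no other use of the memory improves it.

\subsubsection{Large-Margin Classification}

Suppose $\norm{\av_i}_2\le1$ for all $i$, and some unit vector $\xx$ has $\av_i\transp\xx\ge\gamma$ for all $i$. The task is to find a \emph{separator}, a vector $\tilde\xx$ with $\av_i\transp\tilde\xx>0$ for all $i$.

\begin{theorem}[Passes Versus Margin]\label{thm:margin}
Let $s\ge d\ge C\gamma^{-2}\ln s$. A $p$-pass, $s$-bit algorithm that finds a separator has $p\ge c\gamma^{-2/3}$, already for $n\le 2s^{14}$. For ample $s$, $O\big((\gamma^{-1}\ln n/\ln s)^{2/3}\big)$ passes suffice.
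\end{theorem}

\paragraph{Comments.}
For $n=\poly(s)$ the two bounds agree up to a constant factor.

\section{Related Work}

\paragraph{Related work for $\ell_1$.}
Lewis weights give $\ell_1$-embeddings with $O(\eps^{-2}d\ln d)$ rows~\cite{CP15}, and Reis and Rothvoss~\cite{RR26} recently proved that $O(d/\eps^2)$ rows suffice. Li, Wang and Woodruff~\cite{LWW21} and Li~\cite{Li26} give nearly matching lower bounds for summaries that preserve all norms. Lower bounds for distributed regression and linear programming in high dimension, such as~\cite{VWW20}, concern total communication. With two machines, total communication $\poly(d,\ln(1/\eps))$ is achievable, so that measure cannot force many passes when the memory is a larger polynomial.

\paragraph{Related work for passes and rounds.}
The closest results are the lower bounds for linear programming in constant dimension~\cite{CC07,GM08,AKZ19}. They also hide information at successively finer scales. To our knowledge, no earlier lower bound for these problems grows polynomially with $d$ while allowing an arbitrary polynomial amount of memory.

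The hardness of pointer chasing is due to Nisan and Wigderson~\cite{NW93}, and we include the usual information-theoretic proof~\cite{KNTZ01,Y20}. It is a standard source of pass lower bounds for graphs~\cite{GO16}. Nearly orthogonal vectors have been used in one-pass geometric lower bounds~\cite{AS15,WY22}. Chains of such vectors, and the exponent $1/3$, appear in Nemirovski's lower bound for parallel convex optimization~\cite{N94}, which was strengthened in~\cite{BJLLS19}. The exponent $2/3$ appears in the oracle complexity of minimizing a maximum of functions~\cite{CJJS21}. In those results the algorithm sees its input only through local queries, whereas ours reads every row in every pass.

Our algorithms build on known ideas. Theorems~\ref{thm:linf} and~\ref{thm:margin} combine Clarkson's reweighting~\cite{C95} with a width-reduction argument in the spirit of~\cite{CKMST11}. Theorem~\ref{thm:l1-upper} computes a linear term exactly and samples the remainder, as variance-reduction methods do~\cite{JZ13}.

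\section{Proofs: The Embedding and Lower Bounds}

\subsection{Preliminary Tools: Codes and Pointer Chasing}

\begin{lemma}[Nearly Orthogonal Vectors]\label{lem:code}
If $m\ge4\eta^{-2}\ln K$, there are $K$ vectors in $\{\pm1\}^m$ whose pairwise inner products are at most $\eta m$ in absolute value.
\end{lemma}
\begin{proof}
Choose them at random. By Hoeffding's inequality, a pair fails with probability at most $2e^{-\eta^2m/2}\le2/K^2$. There are fewer than $K^2/2$ pairs.
\end{proof}

We need pointer chasing in two forms. Fix $\chi\in\{0,1\}$, let $u_{-1}=u_0=0$, and set
\begin{equation}\label{eq:pointer}
u_t=f_t(u_{t-1})+\chi u_{t-2}\pmod N.
\end{equation}
The case $\chi=0$ is the problem in Theorem~\ref{thm:embed}. In all applications we take
\begin{equation}\label{eq:N}
s\ge\max(k,16),\qquad N=200k^3s,\qquad\text{so that}\qquad N\le s^6\le4^s.
\end{equation}

\begin{lemma}[Pointer Chasing]\label{lem:pointer}
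Assume \eqref{eq:N}. No randomized protocol with $k$ alternating messages of $2s$ bits, Bob speaking first, determines the parity of $u_k$ from its messages with probability $2/3$ on every input.
\end{lemma}
\begin{proof}
Let the $f_t$ be independent and uniform, and fix the protocol's coins. Let $M_1,\ldots,M_k$ be the messages, and put
\[
Z_t=(M_1,\ldots,M_t,\,u_1,\ldots,u_{t-1}).
\]
Its entropy is at most $4ks$ bits. Each value of $Z_t$ imposes separate conditions on Alice's input and on Bob's, so the two inputs are independent given $Z_t$. Let $e_t$ be the expected total variation distance between the law of $u_t$ given $Z_t$ and the uniform law. Since Bob sends $M_1$, we have $e_1=0$.

The player who holds $f_t$ sends $M_{t+1}$. Given $Z_t$, the pair $(M_{t+1},u_t)$ is a function of that player's input, so it is independent of $f_{t+1}$. Let $h(Z_t,i)\in[0,1]$ be the distance from uniform of the law of $f_{t+1}(i)$ given $Z_t$. Adding the known value $\chi u_{t-1}$ does not change this distance. Hence
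\[
e_{t+1}=\E\,h(Z_t,u_t)\le e_t+\frac1N\sum_{i}\E\,h(Z_t,i)
\le e_t+\Big(\frac1N\sum_iI(f_{t+1}(i);Z_t)\Big)^{1/2}\le e_t+\sqrt{\frac{4ks}{N}}.
\]
The first inequality replaces $u_t$ by a uniform index. The second uses Pinsker's and Jensen's inequalities. The third holds because the values $f_{t+1}(i)$ are independent, so their mutual informations with $Z_t$ sum to at most its entropy. Thus $e_k\le k\sqrt{4ks/N}<1/6$. The answer is a function of $Z_k$, so it is correct with probability at most $\frac12+e_k<\frac23$.
\end{proof}

\begin{lemma}[From Passes to Messages]\label{lem:simulate}
Assume \eqref{eq:N}. Let each player form a list of rows from their own input, and run a $p$-pass, $s$-bit algorithm on Bob's list followed by Alice's. Let each player then compute one bit from the output and their own rows. If the output and these two bits give the parity of $u_k$ with probability $2/3$, then $p\ge k/2$.
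\end{lemma}
\begin{proof}
Each player runs the algorithm on their rows and sends its state to the other. This takes $2p$ messages. Alice appends her bit to the last one, and Bob replies with his. By Lemma~\ref{lem:pointer}, $2p+1>k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}: Cyclic Embedding}

\paragraph{Words as points.}
For words $w,w'\in\Z_N^r$, define
\[
\cc(w)=\sum_{j=1}^r\rho^{j-1}\vv_{w_j},\qquad \delta(w,w')=\frac{\norm{\cc(w)-\cc(w')}_2^2}{\omega}.
\]
Suppose $w$ and $w'$ first differ in position $j$. Then $\rho^{1-j}(\cc(w)-\cc(w'))$ differs from $\vv_{w_j}-\vv_{w'_j}$ by a vector of norm at most $\sqrt{\lambda\omega}\,\rho/(1-\rho)\le\sqrt\omega/(4R)$. Put
\[
a=\Big(1-\frac1{4R}\Big)^2\in\Big[\frac12,1\Big],\qquad \Lambda=\Big(1+\frac2R\Big)\lambda.
\]
Since $(1+\frac1{4R})^2\le a(1+\frac2R)$, we get
\begin{equation}\label{eq:tree}
a\rho^{2(j-1)}\le\delta(w,w')\le\Lambda a\rho^{2(j-1)}.
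\end{equation}
We also have $\Lambda^2\le W$, $\Lambda^R\le8\lambda^R$ and $\Lambda^{R+1}\rho^2\le\frac12$.

\paragraph{The cycle of maps.}
For $t=1,\ldots,R$, define
\[
F_t(w)=\big(f_t(w_1),\,f_{R+t}(w_2),\,\ldots,\,f_{(r-1)R+t}(w_r)\big),\qquad
S(w)=(0,w_1,\ldots,w_{r-1}).
\]
As $R$ is even, each $F_t$ is known to one player. If two words agree before position $j$, then their images under $F_t$ agree before position $j$, and their images under $S$ agree before position $j+1$. By \eqref{eq:tree}, for all $w,w'$,
\begin{equation}\label{eq:lip}
\delta(F_t(w),F_t(w'))\le\Lambda\,\delta(w,w'),\qquad
\delta(S(w),S(w'))\le\Lambda\rho^2\,\delta(w,w').
\end{equation}
For $t=0,\ldots,R$, let $w^t=(u_t,u_{R+t},\ldots,u_{(r-1)R+t})$. These words form a cycle,
\begin{equation}\label{eq:cycle}
F_t(w^{t-1})=w^t,\qquad S(w^R)=w^0,
\end{equation}
and the last letter of $w^R$ is $u_k$.

\paragraph{The inequalities.}
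The variables are $(\xx_t,z_t)\in\R^m\times\R$ for $t=0,\ldots,R$. For each word $w$, define the affine function
\[
D_t(w)=\big(z_t-2\cc(w)\transp\xx_t+\norm{\cc(w)}_2^2\big)/\omega.
\]
The functions $g_j$ are
\begin{align}
&D_t(F_t(w))-\Lambda D_{t-1}(w)&&\text{for all $w$ and }t=1,\ldots,R,\label{eq:link}\\
&D_0(S(w))-\Lambda\rho^2D_R(w)&&\text{for all $w$},\label{eq:return}\\
&\tfrac12\rho^{2(r-1)}-D_R(w)&&\text{for all $w$ whose last letter is odd}.\label{eq:test}
\end{align}
There are $(R+\frac32)N^r\le2RN^r$ of them. The holder of $F_t$ knows \eqref{eq:link}. The others do not depend on the input, and we give them to Bob.

\paragraph{Part (i).}
Set $\xx_t=\cc(w^t)$ and $z_t=\norm{\xx_t}_2^2$. Then $D_t(w)=\delta(w,w^t)\in[0,\Lambda]$, so every $g_j\ge-\Lambda^2\ge-W$. By \eqref{eq:lip} and \eqref{eq:cycle}, the functions \eqref{eq:link} and \eqref{eq:return} are at most $0$. Since $u_k$ is even, every $w$ in \eqref{eq:test} differs from $w^R$. So \eqref{eq:tree} shows that those functions are also at most $0$.

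\paragraph{Part (ii).}
Take any point, and let $y_t=D_t(w^t)$. Let $e_t$, for $1\le t\le R$, be the positive part of \eqref{eq:link} at $w=w^{t-1}$. Let $e_0$ and $e_*$ be the positive parts of \eqref{eq:return} and \eqref{eq:test} at $w=w^R$; the latter function is present because $u_k$ is odd. By \eqref{eq:cycle},
\[
y_t\le\Lambda y_{t-1}+e_t,\qquad y_0\le\Lambda\rho^2y_R+e_0.
\]
Going once around the cycle gives $(1-\Lambda^{R+1}\rho^2)\,y_R\le\Lambda^R(e_0+\cdots+e_R)$. Therefore
\[
\tfrac12\rho^{2(r-1)}\le y_R+e_*\le16\lambda^R(e_0+\cdots+e_R+e_*)\le16\lambda^R\sum_j\max(g_j,0),
\]
which proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:l1}: $\ell_1$-Regression}

We first turn the inequalities into a regression problem.

\begin{lemma}\label{lem:l1}
In the setting of Theorem~\ref{thm:embed}, assume \eqref{eq:N} and $0\le\eps<\Gamma/(n_0W)$. Then $(1+\eps)$-approximate $\ell_1$-regression, with $2n_0$ rows and $(R+1)(m+1)$ variables, requires at least $rR/2$ passes with $s$ bits.
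\end{lemma}
\begin{proof}
Use the objective
\[
\sum_j\big(|g_j|+|g_j+W|\big)=n_0W+2\sum_j\mathrm{dist}\big(g_j,[-W,0]\big).
\]
If $u_k$ is even, $\opt=n_0W$. If $u_k$ is odd, $\opt\ge n_0W+2\Gamma$. So an estimate of $\opt$ gives the parity.

Now suppose the output is a point. Each player reports whether the sum of $\max(g_j,0)$ over their own functions is less than $\Gamma/2$. If $u_k$ is even and the point is $(1+\eps)$-approximate, both say yes, because the total is at most $\eps n_0W/2<\Gamma/2$. If $u_k$ is odd, at least one says no. Apply Lemma~\ref{lem:simulate}.
\end{proof}

It remains to choose the parameters; unused variables get zero columns. The hypotheses give $s\ge16$. We will take $R\le d$ and $r\le\ln(1/\eps)$, so $k=rR\le s$ and \eqref{eq:N} applies.
\begin{itemize}\itemsep0pt
\item \emph{Case $d\ge1280\ln s$.} Let $R\ge2$ be the largest even integer with $160R^3\ln s\le d$. Apply Lemma~\ref{lem:code} with $K=N$, $\eta=1/(2R)$ and $m=\lceil16R^2\ln N\rceil$. The squared distances lie in $[2m(1-\eta),2m(1+\eta)]$, so we have a code with $\lambda=1+2/R$. The number of variables is at most $\frac32R\,(96R^2\ln s+2)\le d$.
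\item \emph{Case $d<1280\ln s$.} Let $R=2$, and use the integer code with $m=1$ and $\lambda=N^2$. There are $6$ variables.
\end{itemize}
In both cases $R=\Omega((d/\ln s)^{1/3})$ and $\lambda^R\le s^{24}$, so $1/\rho\le s^{27}$. Hence
\[
\frac{n_0W}{\Gamma}\le2s^{6r+1}\cdot4s^{24}\cdot32s^{24}\cdot s^{54(r-1)}<s^{60r}.
\]
If $\ln(1/\eps)\ge60\ln s$, take $r=\lfloor\ln(1/\eps)/(60\ln s)\rfloor$. Lemma~\ref{lem:l1} gives the theorem.

Otherwise we need only show $p=\Omega((d/\ln s)^{1/3})$. In the second case this follows from $p\ge1$. In the first case take $r=1$. Then $W\le16$, $\Gamma\ge1/256$ and $n_0\le400R^4s$, so $n_0W/\Gamma\le Cd^2s<1/\eps$, and Lemma~\ref{lem:l1} applies again. In every case the number of rows is $2n_0<2\Gamma/(\eps W)<1/\eps$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lp}: Lower Bound for Linear Programming}

Use the integer code. Let $R$ be the largest even integer with $2(R+1)\le d$, so $R\ge d/5$. Let $r=\lfloor\ln n/(8\ln s)\rfloor\ge\ln n/(16\ln s)$. Then $k=rR\le s$, and with $N$ as in \eqref{eq:N} we have $2n_0\le4Rs^{6r}\le s^{8r}\le n$. The coefficients are rational with $O(r\ln(1/\rho))=O(d\ln n)$ bits.

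By Theorem~\ref{thm:embed}, the system $g_j\le0$ is feasible exactly when $u_k$ is even. Lemma~\ref{lem:simulate} gives $p\ge rR/2\ge d\ln n/(160\ln s)$. For $\ell_1$-regression, use Lemma~\ref{lem:l1} with $\eps=0$. For $\ell_\infty$-regression, the minimum of $\max_j|g_j+W/2|$ is at most $W/2$ exactly when $u_k$ is even, and each player can check this bound on their own rows. \hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm:linf} and~\ref{thm:margin}: Lower Bounds}

Here the constraints are two-sided, so we need the maps to be bijections. Let $R\ge2$ be even, and use \eqref{eq:pointer} with $\chi=1$ and $k=R$. The map
\[
P_t(u,u')=(f_t(u)+u',\,u)
\]
is a bijection of $\Z_N^2$. It sends $\sigma_{t-1}$ to $\sigma_t$, where $\sigma_t=(u_t,u_{t-1})$.

Take vectors $\vv_\sigma\in\{\pm1\}^m$, $\sigma\in\Z_N^2$, from Lemma~\ref{lem:code} with $\eta=1/(5\alpha R)$. We may take $m$ to be a perfect square with $m=O(\alpha^2R^2\ln s)$. The variables are $\xx_0,\ldots,\xx_R\in\R^m$, and the residuals are
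\begin{align*}
&\vv_{\sigma_0}\transp\xx_0-1,\\
&\vv_{P_t(\sigma)}\transp\xx_t-\vv_\sigma\transp\xx_{t-1}&&\text{for all $\sigma$ and }t=1,\ldots,R,\\
&-\vv_\sigma\transp\xx_R&&\text{for all $\sigma$ whose first entry is odd}.
\end{align*}
There are at most $(R+1)N^2\le s^{14}$ rows and $O(\alpha^2R^3\ln s)$ variables.

Suppose $u_R$ is even, and set $\xx_t=\vv_{\sigma_t}/m$. The first residual is $0$, and so is each residual of the second kind with $\sigma=\sigma_{t-1}$. If $\sigma\ne\sigma_{t-1}$ then $P_t(\sigma)\ne\sigma_t$, so the residual is at most $2\eta$ in size. Residuals of the third kind are at most $\eta$ in size. Thus $\opt\le2/(5\alpha R)$.

Suppose $u_R$ is odd. The $R+2$ residuals along $\sigma_0,\ldots,\sigma_R$ sum to $-1$ at every point, so $\opt\ge1/(R+2)\ge1/(2R)$.

\paragraph{Theorem~\ref{thm:linf}(i).}
The two optima differ by a factor greater than $\alpha$. Given an output point, each player checks whether their residuals are all smaller than $1/(2R)$ in size. Lemma~\ref{lem:simulate} gives $p\ge R/2$. Take the largest even $R$ for which there are at most $d$ variables; then $s\ge d\ge\max(R,16)$. If even $R=2$ is too large, the claim follows from $p\ge1$.

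\paragraph{Theorem~\ref{thm:margin}.}
Take $\alpha=2$. Substitute $\xx_t=\xx'_t/\sqrt m$, and replace the constant $1$ in the first residual by a new variable $\tau$. Each residual becomes a linear form $g$ whose coefficient vector has norm at most $\sqrt2$. As data, use the coefficient vectors of the forms
\[
\frac12\Big(\frac{\tau}{2R}\pm g\Big),
\]
which have norm at most $1$. If $u_R$ is even, the point $\xx'_t=\vv_{\sigma_t}/\sqrt m$, $\tau=1$ has norm $\sqrt{R+2}\le\sqrt{2R}$, and every form is at least $3/(20R)$ there. So the margin is at least $R^{-3/2}/10$. If $u_R$ is odd, a separator would have $\tau>0$ and $|g|<\tau/(2R)$ for every $g$, which we showed is impossible.

The players check whether the output separates their rows, so $p\ge R/2$. Take the largest even $R$ with $R^{-3/2}/10\ge\gamma$; if there is none, the claim is trivial. The instance has $O(\gamma^{-2}\ln s)\le d$ variables. \hfill$\blacksquare$

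\section{Proofs: Algorithms}

\subsection{Preliminary Tools: Sampling and Reweighting}

The pseudo-dimension of a class of functions $\varphi$ is the VC-dimension of the sets $\{(x,t):\varphi(x)>t\}$. We write $\hat\E$ for an average over a sample. Independent samples with probabilities proportional to given row weights can be drawn in one pass by reservoir sampling.

\begin{lemma}[Li, Long and Srinivasan~\cite{LLS01}]\label{lem:vc}
Let a class of $[0,1]$-valued functions have pseudo-dimension $V$, and let $0<\nu,\beta\le\frac12$. With probability at least $1-\beta$, an independent sample of size $C\nu^{-1}(V\ln(1/\nu)+\ln(1/\beta))$ satisfies
\[
|\hat\E\varphi-\E\varphi|\le\tfrac1{10}\E\varphi+\nu\qquad\text{for all $\varphi$ in the class.}
\]
\end{lemma}

The next lemma is a form of Clarkson's argument~\cite{C95,AKZ19}. Let $s$ be ample, and set
\[
q=\lceil\sqrt s\,\rceil,\qquad h=\lfloor\log_q(en)\rfloor=O(\ln n/\ln s).
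\]

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $\mathcal C$ be a family of sets of rows with VC-dimension $O(d^2)$. Consider $T$ passes of the following form. Pass $t$ adds sampled rows, and possibly one other row, to a stored set $S_{t-1}$, giving $S_t$. Then any $C_t\in\mathcal C$ containing $S_t$ is chosen, and the process stops if there is none. The sampling can be done with $|S_T|=O(qT^2d^2\ln(qT))$ so that, with probability at least $1-1/q$, every row lies outside at most $h$ of the $C_t$.
\end{lemma}
\begin{proof}
In pass $t$, give a row weight $q^j$, where $j$ counts the sets among $C_1,\ldots,C_{t-1}$ that miss it. Sample by weight, and apply Lemma~\ref{lem:vc} to the complements of the sets in $\mathcal C$, with $\nu=\beta=1/(2qT)$. No sampled row lies outside $C_t$, so the rows outside $C_t$ carry at most a fraction $1/(qT)$ of the weight. The total weight therefore grows by a factor at most $1+1/T$ per pass, and ends below $en$. A row that is missed $j$ times has $q^j\le en$.
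\end{proof}

Below, each $C_t$ is a function of the stored rows and $T\le\poly(d\ln n)$. So ample memory holds $\poly(d\ln n)$ copies of the process, and all of them succeed with probability at least $2/3$.

The known upper bound in Theorem~\ref{thm:lp} follows at once. Let $C_t$ be the set of inequalities satisfied by some solution of $S_t$. An infeasible system has an infeasible subsystem of size at most $d+1$, by Helly's theorem, and every $C_t$ misses one of its members. So within $(d+1)h+1$ passes the stored set becomes infeasible.

\begin{lemma}[Averaging]\label{lem:average}
Let $\norm{\cdot}$ be a Euclidean seminorm with $|\av_i\transp\zz|\le\norm{\zz}$ for all rows $\av_i$ and all $\zz$. Let $I$ be a closed interval and $H$ an affine subspace. Suppose some $\zz_*\in H$ with $\norm{\zz_*}\le D$ has $\av_i\transp\zz_*\in I$ for all $i$. Then $2J+1$ passes find, with probability at least $1-1/q$, a point $\bar\zz\in H$ with
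\[
\mathrm{dist}(\av_i\transp\bar\zz,I)\le hD/J^{3/2}\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Run Lemma~\ref{lem:reweight}. Let $\zz_t\in H$ have least seminorm subject to the stored constraints, and let $C_t$ be the set of rows that it satisfies. Let $V_t=\max_i\mathrm{dist}(\av_i\transp\zz_t,I)$. In pass $t+1$, also store a row that attains $V_t$.

The point $\zz_{t+1}$ satisfies that row, so $\norm{\zz_{t+1}-\zz_t}\ge V_t$. It also lies in the convex set on which $\zz_t$ has least seminorm, so
\[
\norm{\zz_{t+1}}^2\ge\norm{\zz_t}^2+\norm{\zz_{t+1}-\zz_t}^2\ge\norm{\zz_t}^2+V_t^2.
\]
All $\norm{\zz_t}\le D$, hence $\sum_{t\le2J}V_t^2\le D^2$. At least $J$ of these indices have $V_t\le D/\sqrt J$. Let $\bar\zz$ be the average of $J$ such points. Each row is violated by at most $h$ of them, and the distance to $I$ is convex. The bound follows.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:linf} and~\ref{thm:margin}: Upper Bounds}

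\paragraph{Theorem~\ref{thm:linf}(ii).}
Write $\zz=(\xx,1)$, so the objective is $\norm{\matX\zz}_\infty$. First run Lemma~\ref{lem:reweight} for $h+1$ passes. Here $C_t$ consists of the rows in $E_t$, the ellipsoid of least volume that contains $\pm S_t$ within its span. The support function of $E_t$ is a Euclidean seminorm $\norm{\cdot}_{(t)}$, and John's theorem gives $\norm{\zz}_{(t)}\le\sqrt{d+1}\,\norm{\matX\zz}_\infty$. Every row lies in some $E_t$. So $\norm{\zz}^2=\sum_t\norm{\zz}_{(t)}^2$ satisfies
\[
\norm{\matX\zz}_\infty\le\norm{\zz}\le\kappa\norm{\matX\zz}_\infty\quad\text{on }\R^{d+1},\qquad \kappa=\sqrt{(h+1)(d+1)}.
\]
Minimizing $\norm{(\xx,1)}$ gives $\opt$ within a factor $\kappa$, and solves the problem if $\opt=0$. So we can list $O(\ln\kappa)$ guesses $\nu$, one of which lies in $[\opt,\frac32\opt]$.

Run Lemma~\ref{lem:average} in parallel for all guesses, with $I=[-\nu,\nu]$ and $J=\lceil(4h\kappa/\alpha)^{2/3}\rceil$. For the right guess we can take $D=\kappa\,\opt$, so the result has value at most $(\frac32+\frac\alpha4)\opt\le\alpha\,\opt$. One more pass selects the best result. The total number of passes is $O(h+h(d/\alpha^2)^{1/3})$.

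\paragraph{Theorem~\ref{thm:margin}.}
Apply Lemma~\ref{lem:average} with the $\ell_2$-norm, $H=\R^d$, $I=[1,\infty)$ and $D=1/\gamma$. If $J>(h/\gamma)^{2/3}$, every $\av_i\transp\bar\zz$ is positive. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:l1-upper}: $\ell_1$-Regression Above the Threshold}

Write $\zz=(\xx,1)$, $F(\xx)=\norm{\matX\zz}_1$, $e(\xx)=F(\xx)-\opt$ and $\eps_0=\eps/10$.

\paragraph{The sample.}
An oblivious $\ell_1$-embedding of $\matX$ with $\poly(d)$ rows and distortion $\poly(d)$ can be computed in one pass, with success probability $0.9$~\cite{SW11,MG19}. The square root of its Gram matrix, suitably scaled, is a $(d+1)\times(d+1)$ matrix $\matB$ with
\[
\norm{\matB\zz}_2\le\norm{\matX\zz}_1\le\kappa_0\norm{\matB\zz}_2\quad\text{on }\R^{d+1},\qquad\kappa_0=\poly(d).
\]
Let $\mu=\eps_0\min_\xx\norm{\matB(\xx,1)}_2\le\eps_0\opt$. If $\mu=0$, the minimizer solves the problem, so assume $\mu>0$.

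Discard zero rows, and put $\tau_i=\norm{\matX_{(i)}\matB^\dagger}_2$. Since $\matX=\matX\matB^\dagger\matB$, we have $|\matX_{(i)}\zz|\le\tau_iF(\xx)$. Also $\sum_i\tau_i\le\sum_j\norm{\matX\matB^\dagger\ee_j}_1\le\kappa$, where $\kappa=(d+1)\kappa_0$. Draw $i$ with probability $\pi_i=\tau_i/\sum_j\tau_j$, and let $\psi_i(\xx)=\matX_{(i)}\zz/\pi_i$. Then
\[
F(\xx)=\E|\psi_i(\xx)|,\qquad|\psi_i(\xx)|\le\kappa F(\xx).
\]
Call $y\in[-1,1]^n$ \emph{simple} if $y=0$, or if $y_i=\mathrm{clip}(\psi_i(\xx')/\mu)$ for some $\xx'$, where clip truncates to $[-1,1]$. We store a simple $y$ by storing $\xx'$. Split the objective as $F=H_y+G_y$, where
\[
H_y(\xx)=\E\,[y_i\psi_i(\xx)],\qquad G_y(\xx)=\E\,[|\psi_i(\xx)|-y_i\psi_i(\xx)].
\]
The affine function $H_y$ can be computed exactly in one pass.

The terms of $G_y(\xx)$, divided by $2\kappa F(\xx)$, lie in $[0,1]$. As functions of $\matX_{(i)}/\pi_i$, their subgraphs are Boolean combinations of $O(1)$ quadratic inequalities. So their class has pseudo-dimension $O(d^2)$. Apply Lemma~\ref{lem:vc} with $\nu=\eps_0/(2\kappa)$. With probability $0.9$, one sample of $\poly(d)\,\eps^{-1}\ln(1/\eps)$ rows gives empirical versions $\hat G_y\ge0$ with
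\begin{equation}\label{eq:sample}
|\hat G_y-G_y|\le\tfrac1{10}G_y+\eps_0F\qquad\text{for all $\xx$ and all simple $y$.}
\end{equation}

\paragraph{One pass.}
Suppose we hold a simple $y$ with
\begin{equation}\label{eq:invariant}
G_y\le2e+\Delta\qquad\text{everywhere}.
\end{equation}
Initially this holds with $y=0$ and $\Delta=\opt$. Compute $H_y$, and let $\hat F=H_y+\hat G_y$. By \eqref{eq:sample} and \eqref{eq:invariant},
\begin{equation}\label{eq:model}
|\hat F-F|\le0.3\,e+\beta,\qquad\text{where }\beta=\Delta/10+\eps_0\opt.
\end{equation}
In $\hat G_y$, replace each $|\psi_i|$ by $\max_{|t|\le1}(t\psi_i-\mu t^2/2)$, whose derivative in $\psi_i$ is $\mathrm{clip}(\psi_i/\mu)$. This changes $\hat F$ by at most $\mu$. The result is convex, piecewise quadratic and bounded below, so it has a minimizer $\xx'$. Let $y'$ be the simple vector defined by $\xx'$.

The gradient of the smoothed function at $\xx'$ equals that of the affine function
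\[
H_y+\hat\E[(y'_i-y_i)\psi_i]=\hat F-\hat G_{y'}.
\]
So this affine function is a constant $K$. We have $\hat G_{y'}(\xx')\le\mu$. Evaluating $K$ at $\xx'$ and at a minimizer of $F$, and using \eqref{eq:model}, gives
\begin{equation}\label{eq:K}
\opt+0.7\,e(\xx')-\beta-\mu\ \le\ K\ \le\ \opt+\beta.
\end{equation}
Hence $\hat G_{y'}=\hat F-K\le1.3\,e+2\beta+\mu$ everywhere. By \eqref{eq:sample},
\[
0.9\,G_{y'}\le\hat G_{y'}+\eps_0F\le1.4\,e+\Delta/5+4\eps_0\opt.
\]
So $y'$ satisfies \eqref{eq:invariant} with $\Delta$ replaced by $\Delta/4+5\eps_0\opt$.

After $O(\ln(1/\eps))$ passes we have $\Delta\le10\eps_0\opt$. In the next pass, \eqref{eq:K} gives $e(\xx')\le(2\beta+\mu)/0.7\le8\eps_0\opt\le\eps\,\opt$. \hfill$\blacksquare$

\end{document}
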